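\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\Lg}{\mathcal L}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\smallskip\noindent{\bf\em Step #1:}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The critical spread in consensus-based optimization]{The critical spread of a swarm in\\ mean-field consensus-based optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how large the weight parameter $\alpha$ must be for mean-field consensus-based optimization with isotropic noise to leave a suboptimal point. We assume $d\ge2$, $2\lambda>d\sigma^2>0$, and a cost function $f$ with quadratic growth, at most linearly growing Lipschitz constant and a unique global minimizer $x_*$. For a swarm of radius $\ve\to0$ and fixed shape with enough moments, centered at $x_0\ne x_*$, the critical value is
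\[
\alpha=\Big(\frac{2\lambda}{\sigma^2}-d+1\Big)\frac{\log(1/\ve)}{f(x_0)-f(x_*)}+O\big(\log\log(1/\ve)\big).
\]
Below this window the swarm collapses next to $x_0$. Above it, the swarm comes close to $x_*$ and remains close. Inside the window, consensus can form arbitrarily near any point of the segment from $x_0$ to $x_*$, even where the cost is much larger than $f(x_0)$.
\end{abstract}

\maketitle

\section{Introduction}

A stochastic method for global optimization should eventually settle on one point, but not before it has found the best part of the landscape. For simulated annealing the balance between these aims is known: the temperature may decrease at a logarithmic rate, and the energy barriers determine the critical constant \cite{Hajek,HKS}. This paper gives a threshold of the same type for consensus-based optimization (CBO) at the mean-field level.

CBO was introduced by Pinnau, Totzeck, Tse and Martin \cite{PTTM} to minimize a cost function $f\colon\R^d\to\R$. We write $x_*$ for the global minimizer and $f_*=f(x_*)$. In the version analyzed by Carrillo, Choi, Totzeck and Tse \cite{CCTT}, a typical agent of an infinite swarm follows the nonlinear process
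\begin{subequations}\label{eq:cbo}
\begin{gather}
dX_t=-\lambda(X_t-m_t)\,dt+\sigma|X_t-m_t|\,dW_t,\\
m_t=\frac{\int x\,e^{-\alpha f}d\rho_t}{\int e^{-\alpha f}d\rho_t},\qquad \rho_t=\law(X_t),
\end{gather}
\end{subequations}
where $\lambda,\sigma,\alpha>0$ and $W$ is a Brownian motion in $\R^d$. We say that {\em consensus} forms at $\tilde x$ if $\rho_t\to\delta_{\tilde x}$ in the Wasserstein distance $W_2$.

In \cite[Section 4]{CCTT}, consensus is proved under conditions that tie the parameters to $\rho_0$ and imply $d\sigma^2\le\lambda\int e^{-\alpha(f-f_*)}d\rho_0$. Under these conditions $\int e^{-\alpha f}d\rho_t$ never loses more than half of its value, so that
\begin{equation}\label{eq:laplace}
f(\tilde x)\le-\frac1\alpha\log\int e^{-\alpha f}d\rho_0+\frac{\log2}{\alpha}.
\end{equation}
The Laplace principle then relates the right-hand side to $f_*$. Fornasier, Klock and Riedl \cite{FKR} treated the whole range $2\lambda>d\sigma^2$. They showed that if $x_*$ lies in the support of $\rho_0$, then any given accuracy is reached at some finite time, provided $\alpha$ is large enough depending on $\rho_0$. The support condition was removed for smooth densities and $d\ge2$ by Fornasier and Sun \cite{FS}, and Sun \cite{Sun} extended the underlying positivity result to non-Dirac measures. Estimates that hold for all times are available when the noise is exponentially small in $\alpha$ \cite{GHKV}, or when the model is modified so that the noise does not vanish \cite{BDP,FHKM,HKS}.

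All of these results give sufficient conditions. Some dependence of $\alpha$ on $\rho_0$ is unavoidable, since every Dirac mass is stationary. To our knowledge, the correct dependence has not been identified, and it has not been determined where the swarm goes when $\alpha$ is slightly too small.

We answer both questions for $d\ge2$, $2\lambda>d\sigma^2$, and the cost functions of quadratic growth described in Assumption~\ref{ass}. Set
\[
\kappa:=\frac{2\lambda}{\sigma^2}-d+2>2,\qquad E(\rho):=\int x\,d\rho,\qquad S_p(\rho):=\Big(\int|x-E(\rho)|^pd\rho\Big)^{1/p}.
\]
Our estimates are uniform over the class of initial data
\begin{equation}\label{eq:class}
\M_K:=\big\{\rho:\ |E(\rho)|\le K,\ \ S_{\kappa+1}(\rho)^{\kappa+1}\le K\,S_\kappa(\rho)^\kappa<\infty\big\},\qquad K\ge1.
\end{equation}
This class contains every probability measure supported in the ball of radius $K/2$. For $K$ large it also contains the Gaussians $\mathcal N(x_0,\ve^2I)$ with $\ve\le1$. The outcome is decided by the single number
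\begin{equation}\label{eq:Theta}
\Theta:=S_\kappa(\rho_0)^{\kappa-1}\,e^{\alpha(f(E(\rho_0))-f_*)}.
\end{equation}
Fix $K$ and an accuracy $\delta>0$, and let $\alpha$ be large. Theorem~\ref{thm:threshold} states that for all $\rho_0\in\M_K$,
\begin{align*}
\Theta\le\alpha^{-2\kappa}\quad&\Longrightarrow\quad\text{consensus forms within distance $S_\kappa(\rho_0)/3$ of $E(\rho_0)$},\\
\Theta\ge\alpha^{2d+4}\quad&\Longrightarrow\quad W_2(\rho_t,\delta_{x_*})\le\delta\quad\text{for all large $t$}.
\end{align*}
The first implication is a lower bound on the values of $\alpha$ for which any convergence theorem can hold. The second shows that this bound is sharp, including its leading constant. For $\rho_0=\mathcal N(x_0,\ve^2I)$ with $x_0\ne x_*$, the critical $\alpha$ is of order $\log(1/\ve)$, whereas the Laplace principle applied to $\rho_0$ detects $x_*$ only when $\alpha$ is of order $\ve^{-2}$. In contrast to simulated annealing, the barriers between $x_0$ and $x_*$ do not enter the leading constant.

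Between the two regimes the mean of the swarm still stays near the segment from $E(\rho_0)$ to $x_*$ (Theorem~\ref{thm:segment}). By tuning the initial radius, one can make it stop near any prescribed point of this segment (Theorem~\ref{thm:anywhere}). The method can therefore climb a hill and reach consensus at the top. In particular, \eqref{eq:laplace} does not extend to fixed $\sigma>0$: it fails by a fixed amount for all large $\alpha$, for the Rastrigin function and suitable Gaussian data.

The following heuristic explains \eqref{eq:Theta}. If $m_t$ is frozen at $x_0$, then $|X_t-x_0|^\kappa$ is a martingale. A swarm of radius $\ve$ thus sends a fraction of about $\ve^\kappa$ of its agents to unit distance. Those that pass near $x_*$ displace $m_t$ by about $\ve'=\ve^\kappa e^{\alpha(f(x_0)-f_*)}$, and the noise then inflates the swarm to radius $\ve'$. The number $\Theta$ is the amplification factor $\ve'/\ve$. The exponent $\kappa$ is a tail index of Kesten--Goldie type \cite{Goldie}, and its role as a moment threshold for the frozen dynamics was observed in \cite{FRRS}. The main difficulty is that $m_t$ is not frozen. We handle it with moment and hitting estimates that hold for every bounded continuous path of $m_t$.

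All results concern the mean-field equation, and we make no claim for a fixed number of agents. The powers of $\alpha$ are not optimized. Above the threshold we prove that $\rho_t$ stays close to $\delta_{x_*}$, but not that it converges.

Section~\ref{sec:small} proves the concentration estimate behind the lower bound. Section~\ref{sec:linear} studies the equation with a prescribed path in place of $m_t$. The threshold is established in Section~\ref{sec:large}, and the examples are constructed in Section~\ref{sec:example}.

\section{Concentration of Small Swarms}\label{sec:small}

The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
\begin{enumerate}
\item We have $d\ge2$, $\sigma>0$ and $\mu:=2\lambda-d\sigma^2>0$.
\item The function $f$ has a unique global minimizer $x_*$, and there are $L_f,c_l,M>0$ with
\begin{align*}
|f(x)-f(y)|&\le L_f(1+|x|+|y|)|x-y|&&\text{for all $x,y\in\R^d$},\\
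f(x)-f_*&\ge c_l|x|^2&&\text{for $|x|\ge M$}.
\end{align*}
\end{enumerate}
\end{assumption}

We use the well-posedness result \cite[Theorem 2.3]{GHV}, which extends \cite[Theorem 3.2]{CCTT}. If $\rho_0$ has a finite moment of order $p\ge2$, then \eqref{eq:cbo} has a unique strong solution for which $t\mapsto m_t$ is continuous, and $\E\sup_{t\le T}|X_t|^p<\infty$ for every $T$.

Balls $B_r(x)$ are closed, and $B_r=B_r(0)$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $\alpha$, on time, or on the particular initial datum. We write
\begin{gather*}
g=f-f_*,\qquad\omega=e^{-\alpha g}\le1,\qquad Z_t=\int\omega\,d\rho_t,\qquad\eta_t=\omega\rho_t/Z_t,\\
E_t=E(\rho_t),\qquad v_t=S_2(\rho_t)^2,\qquad b_t=m_t-E_t=\int(x-E_t)\,d\eta_t.
\end{gather*}
The centered process $Y_t=X_t-E_t$ solves $dY_t=-\lambda Y_t\,dt+\sigma|Y_t-b_t|\,dW_t$, and
\begin{equation}\label{eq:moments}
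\frac{d}{dt}E_t=\lambda b_t,\qquad\frac{d}{dt}v_t=-\mu v_t+d\sigma^2|b_t|^2.
\end{equation}
Integrating the second identity and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:length}
\int_J|b_t|\,dt\le C(1+|J|)\max_{t\in J}\sqrt{v_t}\qquad\text{for every compact interval $J$}.
\end{equation}

\begin{theorem}\label{thm:small}
Let Assumption~\ref{ass} hold and let $R_0>0$. There is $c_0>0$ with the following property. Suppose that $\alpha\ge1$, $2\le p<\kappa$, $|E_0|\le R_0$ and
\begin{equation}\label{eq:small}
S_p(\rho_0)\le c_0\,\frac{\kappa-p}{\alpha}\,\exp\Big(-\frac{\alpha g(E_0)}{p-1}\Big).
\end{equation}
Then
\[
S_p(\rho_t)\le S_p(\rho_0)\,e^{-\sigma^2(\kappa-p)t/4},\qquad\lambda\int_0^\infty|b_t|\,dt\le\frac13S_p(\rho_0).
\]
In particular, $|E_t-E_0|\le S_p(\rho_0)/3$ for all $t$, and consensus forms.
\end{theorem}

The proof rests on separating the bulk of the swarm from its distant agents.

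\begin{lemma}\label{lem:pull}
Suppose that $\alpha\ge1$, $|E_t|\le R_0$ and $v_t\le1/(2\alpha^2)$, and set
\[
h_t=\int_{\{|x-E_t|>1/\alpha\}}|x-E_t|\,d\rho_t.
\]
Then, for every Borel set $D\supset B_{1/\alpha}(E_t)$,
\[
c\,\omega(E_t)\le Z_t\le C\omega(E_t)+\alpha h_t,\qquad
\Big|\int_D(x-E_t)\,d\eta_t\Big|\le C\alpha v_t+\frac{h_t}{Z_t}\sup_D\omega,
\]
with constants depending only on $L_f$ and $R_0$.
\end{lemma}

\begin{proof}
On $B_{1/\alpha}(E_t)$ we have
\[
c\le\omega(x)/\omega(E_t)\le C,\qquad|\omega(x)-\omega(E_t)|\le C\alpha|x-E_t|\,\omega(E_t).
\]
The complement of this ball has mass at most $\min\{1/2,\alpha h_t\}$, which gives the bounds on $Z_t$. Since $x-E_t$ has mean zero under $\rho_t$,
\[
Z_t\int_D(x-E_t)\,d\eta_t=\int(x-E_t)\big(\omega(x)\one_D(x)-\omega(E_t)\big)\,d\rho_t.
\]
The ball contributes at most $C\alpha v_t\omega(E_t)$. Its complement contributes at most $h_t\sup_D\omega$, because both $\omega\one_D$ and $\omega(E_t)$ lie in $[0,\sup_D\omega]$.
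\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Put $s_t=S_p(\rho_t)$. If $s_0=0$, the solution is stationary. Otherwise $s_t>0$ for all $t$ by \eqref{eq:moments}. Define
\[
\beta=\frac{\sigma^2(\kappa-p)}{12\lambda},\qquad\text{so that}\qquad0<\frac{\sigma^2}{2}(p+d-2)=\lambda(1-6\beta).
\]
Let $T$ be the first time at which $s_t=2s_0$ or $|E_t-E_0|=s_0$. We take $c_0\le1/(4\kappa)$. For $t<T$ we then have $v_t\le1/(4\alpha^2)$ and $\alpha g(E_t)\le\alpha g(E_0)+C$. Apply Lemma~\ref{lem:pull} with radius $R_0+1$ and $D=\R^d$. Since $h_t\le\alpha^{p-1}s_t^p$ and $p-1\ge1$, condition \eqref{eq:small} gives
\[
|b_t|\le Cs_t\big(\alpha s_t+e^{\alpha g(E_0)}(\alpha s_t)^{p-1}\big)\le4Cc_0(\kappa-p)s_t\le\beta s_t,
\]
if $c_0$ is small. As in \cite{GHKV}, we now differentiate the centered moment. The It\^o formula and the H\"older inequality yield
\begin{align*}
\frac{d}{dt}s_t^p&=-p\lambda s_t^p+p\lambda(1-6\beta)\,\E\big[|Y_t|^{p-2}|Y_t-b_t|^2\big]\\
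&\le p\lambda\big(-1+(1-6\beta)(1+\beta)^2\big)s_t^p\le-3p\lambda\beta s_t^p.
\end{align*}
Hence $s_t\le s_0e^{-3\lambda\beta t}$ for $t<T$, and $\lambda\int_0^T|b_t|\,dt\le s_0/3$. These two bounds force $T=\infty$.
\end{proof}

\section{Exploration in the Linear Equation}\label{sec:linear}

In this section we fix $R\ge K\ge1$ and let $u\colon[0,\infty)\to B_R$ be any continuous path. We consider
\begin{equation}\label{eq:linear}
dX_t=-\lambda(X_t-u_t)\,dt+\sigma|X_t-u_t|\,dW_t,\qquad\rho_0\in\M_K,
\end{equation}
whose generator is $\Lg_t=\frac{\sigma^2}2|x-u_t|^2\Delta-\lambda(x-u_t)\cdot\nabla$. We keep the notation $\rho_t,E_t,v_t$. {\em No constant in this section depends on $u$.}

By the Jensen inequality, $S_\kappa(\rho_0)\le K$. The identities \eqref{eq:moments} hold with $b_t=u_t-E_t$, and therefore
\begin{equation}\label{eq:apriori}
|E_t|\le R,\qquad v_0\le K^2,\qquad v_t+\Big|\frac{d}{dt}v_t\Big|\le C.
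\end{equation}
Since $\Lg_t|x|^2=-\mu|x|^2+O(1+|x|)$, we can fix $Q\ge4\cdot12^\kappa R$ such that $\Lg_t|x|^2\le-\frac\mu2|x|^2$ for $|x|\ge Q$. We define
\[
a_t:=\rho_t(\{Q\le|x|\le2Q\}),\qquad H_t:=\int\min\{|x-E_t|^\kappa,|x-E_t|^2\}\,d\rho_t.
\]
Thus $H_t$ measures the spread of the swarm, and $a_t$ is its mass in an annulus that $u$ never approaches. We first show that spread produces mass in the annulus, and then that this mass reaches any target.

\subsection{Escape from the bulk}

\begin{lemma}\label{lem:escape}
There is a constant $C$ such that
\begin{equation}\label{eq:H}
H_t\le C,\qquad\sqrt{v_t}\le CH_t^{1/\kappa},\qquad S_\kappa(\rho_0)^\kappa\le CH_0,
\end{equation}
and such that for all $q\ge\kappa$, $t\ge0$ and $T,T'>0$,
\begin{equation}\label{eq:escape}
H_t\le C\bigg[\Big(\int_{(t-T')_+}^{t+T}a_s\,ds\Big)^{\kappa/q}+e^{-\sigma^2(q-\kappa)T}+e^{-\mu T'/2}\bigg].
\end{equation}
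\end{lemma}

\begin{proof}
The first two bounds in \eqref{eq:H} follow from \eqref{eq:apriori} and $H_t\le v_t\le H_t^{2/\kappa}+H_t$. Choose a smooth $\chi\colon\R^d\to[0,1]$ that equals $1$ on $B_Q$ and vanishes outside $B_{2Q}$. Set
\[
F_q(t,z)=\int|x-z|^q\chi\,d\rho_t,\qquad\Phi_q(t)=\min_{z\in\R^d}F_q(t,z),\qquad O_t=\int|x|^2(1-\chi)\,d\rho_t.
\]
Projecting $z$ onto $B_{2Q}$ does not increase $F_q$. We may therefore always take the minimizer in $B_{2Q}$, and $\Phi_q\le(4Q)^q$.

\step{1} We show that $\Phi_q$ grows unless there is mass in the annulus. With $y=x-z$, $\bar u=u_t-z$ and $\lambda_q=\sigma^2(q+d-2)/2$, a direct computation gives
\[
\Lg_t|x-z|^q=\Lambda_q|y|^q+q(\lambda-2\lambda_q)|y|^{q-2}y\cdot\bar u+q\lambda_q|y|^{q-2}|\bar u|^2,\qquad\Lambda_q:=\frac{\sigma^2}2q(q-\kappa).
\]
If $z$ minimizes $F_q(t,\cdot)$, then $\int|y|^{q-2}y\,\chi\,d\rho_t=0$. The middle term thus integrates to zero for every value of $u_t$, and the last term is nonnegative. The terms of $\Lg_t(\chi|x-z|^q)$ containing derivatives of $\chi$ are supported in the annulus and bounded by $C^q$. Hence
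\[
\partial_tF_q(t,z)\ge\Lambda_q\Phi_q(t)-C^qa_t\qquad\text{at a minimizer $z$}.
\]
The functions $F_q(\cdot,z)$, $z\in B_{2Q}$, are continuously differentiable and uniformly Lipschitz, so $\Phi_q$ is Lipschitz. At a point $t>0$ of differentiability, $F_q(\cdot,z)$ touches $\Phi_q$ from above, and so $\Phi_q'(t)=\partial_tF_q(t,z)$. Integration over $[t,t+T]$ gives
\[
\Phi_q(t)\le C^q\Big(\int_t^{t+T}a_s\,ds+e^{-\Lambda_qT}\Big).
\]
By the H\"older inequality, $\Phi_\kappa\le\Phi_q^{\kappa/q}$. Since $\kappa\Lambda_q/q\ge\sigma^2(q-\kappa)$, we conclude that
\begin{equation}\label{eq:Phi}
\Phi_\kappa(t)\le C\bigg[\Big(\int_t^{t+T}a_s\,ds\Big)^{\kappa/q}+e^{-\sigma^2(q-\kappa)T}\bigg],
\end{equation}
with $C$ independent of $q$.

\step{2} We compare $\Phi_\kappa$ with $H_t$ and with $S:=S_\kappa(\rho_0)$. Let $z\in B_{2Q}$ minimize $F_\kappa(t,\cdot)$. For $|x|\ge Q$ we have $|x-z|\le3|x|$ and $|x|/2\le|x-E_t|\le2|x|$. It follows that $|E_t-z|\le\Phi_\kappa(t)^{1/\kappa}+3O_t$. As $O_t\le C$,
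\begin{equation}\label{eq:HPhi}
H_t\le2^\kappa\big(\Phi_\kappa(t)+|E_t-z|^\kappa\big)+4O_t\le C\big(\Phi_\kappa(t)+O_t\big).
\end{equation}
At $t=0$, the definitions of $\M_K$ and $Q$ give
\[
\int|x-z|^\kappa(1-\chi)\,d\rho_0\le6^\kappa\,\frac2Q\int|x-E_0|^{\kappa+1}d\rho_0\le2^{-\kappa-1}S^\kappa.
\]
Therefore $S^\kappa\le2^\kappa\int|x-z|^\kappa d\rho_0\le2^\kappa\Phi_\kappa(0)+S^\kappa/2$, and
\begin{equation}\label{eq:O0}
O_0\le4S^\kappa\le C\Phi_\kappa(0)\le CF_\kappa(0,E_0)\le CH_0.
\end{equation}
This proves the last bound in \eqref{eq:H}.

\step{3} By the choice of $Q$, we have $\frac{d}{dt}O_t\le-\frac\mu2O_t+Ca_t$. Let $I$ denote the integral in \eqref{eq:escape}. If $t\ge T'$, then $O_t\le C(I+e^{-\mu T'/2})$. If $t<T'$, then $O_t\le C(I+\Phi_\kappa(0))$ by \eqref{eq:O0}. Insert these bounds in \eqref{eq:HPhi}, and apply \eqref{eq:Phi} at time $t$ and, in the second case, at time $0$. When $I\le1$ we have $I\le I^{\kappa/q}$, and \eqref{eq:escape} follows. When $I>1$ it follows from $H_t\le C$.
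\end{proof}

\subsection{Return to a target}

The noise vanishes at $u_t$, so agents have to pass around this point. This is where $d\ge2$ is needed.

\begin{lemma}\label{lem:return}
Let $z\in B_R$, $0<\varrho\le1$ and $s\ge0$.
\begin{enumerate}
\item For every $t_0>0$ and $\tau\ge t_0$, we have $\rho_{s+\tau}(B_\varrho(z))\ge e^{-C(1+\tau)}a_s$.
\item Suppose that $z'\in B_R$ satisfies $|z'-z|\ge3\varrho$, and that $|u_t-z'|\le\varrho/2$ on a subset of $[s,s+1]$ of measure at least $1/2$. Then
\[
\int_s^{s+1}\rho_t(B_\ve(z))\,dt\ge c\,\ve^{2d}a_s\qquad\text{for $0<\ve\le\varrho$}.
\]
\end{enumerate}
The constants depend only on $d,\lambda,\sigma,R,\varrho$ and, in (1), on $t_0$.
\end{lemma}

\begin{proof}
By the Markov property we may shift time so that $s=0$, start from a point $x$ with $Q\le|x|\le2Q$, and prove the bounds with $a_s$ replaced by $1$.

\step{1} We remove the drift. Let $n_t=(X_t-u_t)/|X_t-u_t|$, with $n_t=0$ if $X_t=u_t$. By the Girsanov theorem, $\widetilde W_t=W_t-\frac\lambda\sigma\int_0^tn_s\,ds$ is a Brownian motion on $[0,\tau]$ under a measure $\widetilde{\mathbb P}$ whose density has second moment at most $e^{\lambda^2\tau/\sigma^2}$. Hence every functional $0\le G\le1$ of $(X_t)_{t\le\tau}$ satisfies
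\begin{equation}\label{eq:girsanov}
\E G\ge e^{-\lambda^2\tau/\sigma^2}(\widetilde\E G)^2.
\end{equation}
Under $\widetilde{\mathbb P}$ we have $dX_t=\sigma|X_t-u_t|\,d\widetilde W_t$. The coordinates of $X$ are thus orthogonal continuous local martingales with a common bracket. By Knight's theorem \cite[Chapter V, \S1]{RY}, on an extension of the probability space,
\[
X_t=\widehat W(A_t),\qquad A_t=\sigma^2\int_0^t|X_s-u_s|^2ds,
\]
where $\widehat W$ is a Brownian motion started at $x$.

\step{2} We prove (1). Let $\nu$ be a unit vector orthogonal to $z-x$. Put $z_\pm=z\pm\varrho\nu/2$, $\Gamma_\pm=[x,z_\pm]$ and $\zeta=\varrho/24$. No point of $B_R$ is at distance less than $2\zeta$ from both segments. Indeed, let $p_\pm=x+s_\pm(z_\pm-x)$ be the two nearby points. Then $|p_\pm-x|\ge Q/2$ and $|z_\pm-x|\le3Q$, so $s_\pm\ge1/6$. This gives $(p_+-p_-)\cdot\nu\ge\varrho/6=4\zeta$, a contradiction.

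Consequently one of the segments, say $\Gamma_+$, satisfies $\dist(u_t,\Gamma_+)\ge2\zeta$ on a subset of $[0,t_0]$ of measure at least $t_0/2$. Set $A_-=\sigma^2\zeta^2t_0/2$ and $A_+=16\sigma^2Q^2\tau$. Let $\psi$ traverse $\Gamma_+$ at constant speed during $[0,A_-]$ and rest at $z_+$ afterwards. By the Cameron--Martin formula and the small ball estimate for Brownian motion, the event
\[
\sup\nolimits_{s\le A_+}|\widehat W(s)-\psi(s)|\le\zeta
\]
has probability at least $e^{-C(1+\tau)}$. On this event $|X_t-u_t|<4Q$ as long as $A_t\le A_+$, so $A_\tau\le A_+$. The choice of the segment then gives $A_\tau\ge A_{t_0}\ge A_-$. Hence $X_\tau\in B_\zeta(z_+)\subset B_\varrho(z)$, and (1) follows from \eqref{eq:girsanov}.

\step{3} We prove (2), taking $\tau=1$. Let $T_\Omega$ be the exit time of $\widehat W$ from $\Omega=\{y:\varrho<|y-z'|<3Q\}$, and now set $A_-=\sigma^2\varrho^2/8$. If $A_1<T_\Omega$, then $X$ stays in $\Omega$ during $[0,1]$, and the hypothesis on $u$ gives $A_1\ge A_-$. Thus $A_1\ge\min\{T_\Omega,A_-\}$ in all cases. Since $\frac{d}{dt}A_t\le16\sigma^2Q^2$ whenever $X_t\in B_\ve(z)$,
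\[
G:=\int_0^1\one_{\{X_t\in B_\ve(z)\}}\,dt\ge c\int_{A_-/2}^{A_-}\one_{\{\widehat W(s)\in B_\ve(z),\ s<T_\Omega\}}\,ds.
\]
The annulus $\Omega$ is connected, so its Dirichlet heat kernel is continuous and strictly positive. The point $x$ and the ball $B_\ve(z)$ lie in the compact subset $\{2\varrho\le|y-z'|\le2Q+R\}$ of $\Omega$. On this subset the kernel is bounded below for times in $[A_-/2,A_-]$, and by translation invariance the bound does not depend on $z'$. Therefore $\widetilde\E G\ge c\,\ve^d$, and \eqref{eq:girsanov} gives (2).
\end{proof}

\section{Large Time Behavior and the Critical Spread}\label{sec:large}

We return to the nonlinear process \eqref{eq:cbo}. The first main result describes the route taken by the swarm, whatever its initial spread.

\begin{theorem}\label{thm:segment}
Let Assumption~\ref{ass} hold, and let $K\ge1$ and $\delta>0$. There is $\alpha_0$ such that for all $\alpha\ge\alpha_0$ and $\rho_0\in\M_K$,
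\[
\dist\big(E_t,[E_s,x_*]\big)\le\delta\qquad\text{for all $0\le s\le t$}.
\]
If in addition $|E_t-x_*|\ge\delta$ for all $t\ge0$, then consensus forms.
\end{theorem}

The second main result is the threshold.

\begin{theorem}\label{thm:threshold}
Let Assumption~\ref{ass} hold, and let $K\ge1$ and $\delta>0$. There is $\alpha_0$ such that the following holds for all $\alpha\ge\alpha_0$ and $\rho_0\in\M_K$, with $\Theta=S_\kappa(\rho_0)^{\kappa-1}e^{\alpha g(E_0)}$.
\begin{enumerate}
\item If $\Theta\le\alpha^{-2\kappa}$, then $|E_t-E_0|\le S_\kappa(\rho_0)/3$ for all $t\ge0$, and consensus forms.
\item If $\Theta\ge\alpha^{2d+4}$, then $W_2(\rho_t,\delta_{x_*})\le\delta$ for all $t\ge3\alpha^5$.
\end{enumerate}
\end{theorem}

We prove both theorems in Section~\ref{sec:proofs}, after treating wide and narrow swarms separately.

\subsection{Choice of constants and wide swarms}

Since $\M_K$ increases with $K$, we may assume $K\ge|x_*|+1$. Put $\bar g=\max_{B_{3K+3}}g$. Choose $R'\ge K$ such that $g(x)\ge\bar g+1+|x|$ for $|x|\ge R'$, and set $R=R'+2$.

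Suppose that $|E_t|\le K+1$ and $v_t\le K^2+1$. The Chebyshev inequality gives $\rho_t(B_{3K+3})\ge3/4$, so $Z_t\ge e^{-\alpha(\bar g+1)}$ for $\alpha\ge1$. Then $|x|\omega(x)/Z_t\le|x|e^{-|x|}\le1$ for $|x|\ge R'$. We have shown that
\begin{equation}\label{eq:mbound}
|E_t|\le K+1\ \text{ and }\ v_t\le K^2+1\quad\Longrightarrow\quad|m_t|\le R-1.
\end{equation}
In particular,
\[
T_*:=\sup\{T:\ |m_t|\le R\text{ and }|E_t|\le K+1\text{ for all }t\le T\}>0.
\]
We apply Section~\ref{sec:linear} with $u_t=m_{t\wedge T_*}$. The solutions of \eqref{eq:linear} and \eqref{eq:cbo} then agree up to time $T_*$. We will show later that $T_*=\infty$.

Fix $0<r<1/10$ and let $\gamma=\min\{g(x):|x-x_*|\ge r\}>0$. Using \eqref{eq:apriori}, choose $0<t_0\le1$ such that
\begin{equation}\label{eq:t0}
2\lambda Rt_0\le r/2,\qquad|v_t-v_s|\le r^2\quad\text{for $s,t\le T_*$ with $|t-s|\le t_0$}.
\end{equation}
Finally, set
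\[
k=\kappa+2d+4,\qquad N=\kappa(\bar g+1),\qquad\ell=\alpha^3,\qquad L=\alpha^5.
\]
For the rest of this section, constants may depend on $f,d,\lambda,\sigma,K,r$, and $\alpha$ is large in terms of these quantities.

\begin{lemma}\label{lem:wide}
Suppose that $s\le T_*$ and $v_s\ge\alpha^{-2k}$. Then $|m_t-x_*|\le2r$ for all $t\le T_*$ in $[s+t_0,s+\sqrt\alpha]$. If $s+\sqrt\alpha\le T_*$, then also $|E_{s+\sqrt\alpha}-x_*|<3r$.
\end{lemma}

\begin{proof}
By \eqref{eq:H}, $H_s\ge c\alpha^{-k\kappa}$. Apply \eqref{eq:escape} with $q=\kappa+\sqrt\alpha$, $T=t_0/2$ and $T'=\sqrt\alpha$. The two exponential terms are at most $e^{-c\sqrt\alpha}$ and can be absorbed. Hence there is $s'\in[(s-\sqrt\alpha)_+,s+t_0/2]$ with $a_{s'}\ge\exp(-C\sqrt\alpha\log\alpha)$.

Choose $\varrho\le r$ such that $g\le\gamma/2$ on $B_\varrho(x_*)$. Since $t_0/2\le t-s'\le2\sqrt\alpha$, Lemma~\ref{lem:return}(1) gives $\rho_t(B_\varrho(x_*))\ge e^{-\alpha\gamma/4}$, and so $Z_t\ge e^{-3\alpha\gamma/4}$. As in the quantitative Laplace principle of \cite{FKR},
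\[
|m_t-x_*|\le r+\frac{e^{-\alpha\gamma}}{Z_t}\int|x-x_*|\,d\rho_t\le2r.
\]
Now \eqref{eq:moments} yields $|E_{s+\sqrt\alpha}-x_*|\le2r+2Re^{-\lambda(\sqrt\alpha-t_0)}<3r$.
\end{proof}

\subsection{Narrow swarms}

We call an interval $J\subset[0,T_*]$ {\em slow} if
\[
v_t\le\alpha^{-2k}\quad\text{and}\quad|E_t-x_*|\ge3r\qquad\text{for all $t\in J$}.
\]
By \eqref{eq:length}, a slow interval $J$ of length at most $4L$ satisfies
\begin{equation}\label{eq:frozen}
\lambda\int_J|b_t|\,dt\le\frac1\alpha,\qquad\text{and hence}\qquad\omega(E_t)\le C\omega(E_s)\quad\text{for $s,t\in J$}.
\end{equation}
Let $\theta_t=\eta_t(B_r(x_*))$ be the weight of the agents near $x_*$. Let $z_t\in B_r(x_*)$ be their barycenter under $\eta_t$, with $z_t=x_*$ if $\theta_t=0$. Then
\begin{equation}\label{eq:split}
b_t=\theta_t(z_t-E_t)+w_t,\qquad w_t:=\int_{\R^d\setminus B_r(x_*)}(x-E_t)\,d\eta_t.
\end{equation}
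Since $h_t\le\alpha^{\kappa-1}H_t$, Lemma~\ref{lem:pull} shows that on a slow interval
\begin{gather}
c\,\omega(E_t)\le Z_t\le C\omega(E_t)+\alpha^\kappa H_t,\label{eq:Z}\\
|b_t|\le C\alpha v_t+\alpha^\kappa\frac{H_t}{Z_t},\qquad|w_t|\le C\alpha v_t+\alpha^\kappa e^{-\alpha\gamma}\frac{H_t}{Z_t}.\label{eq:bw}
\end{gather}
The next lemma gives a lower bound on the weight near $x_*$.

\begin{lemma}\label{lem:weight}
If $J_s:=[(s-2\ell)_+,s+2\ell]$ is slow and $H_s\ge e^{-N\alpha}$, then
\[
H_s\le C\alpha^{2d}\int_{J_s}\theta_tZ_t\,dt.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:escape} with $q=\kappa+1/\alpha$ and $T=T'=\ell$. The exponential terms are at most $e^{-c\alpha^2}$ and can be absorbed. Since $H_s^{1/\alpha}\ge e^{-N}$, we obtain
\[
\int_{(s-\ell)_+}^{s+\ell}a_{s'}\,ds'\ge(cH_s)^{1+1/(\kappa\alpha)}\ge cH_s.
\]
For each $s'$ in this range, \eqref{eq:frozen} gives $\int_{s'}^{s'+1}|m_t-E_{s'}|\,dt\le C/\alpha$. Lemma~\ref{lem:return}(2) therefore applies with $z=x_*$, $z'=E_{s'}$, $\varrho=r$ and $\ve=1/\alpha$. As $\omega\ge c$ on $B_{1/\alpha}(x_*)$,
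\[
\int_{s'}^{s'+1}\theta_tZ_t\,dt\ge c\int_{s'}^{s'+1}\rho_t(B_{1/\alpha}(x_*))\,dt\ge c\,\alpha^{-2d}a_{s'}.
\]
Integrating in $s'$ proves the claim.
\end{proof}

We can now make the amplification argument of the introduction rigorous. A swarm can remain slow for a long time only if its spread is at most critical.

\begin{lemma}\label{lem:critical}
If $[(t-L)_+,t+L]$ is slow, then $H_t^{(\kappa-1)/\kappa}\le C\alpha^{2d+3}\omega(E_t)$.
\end{lemma}

\begin{proof}
If $H_t<e^{-N\alpha}$, the claim follows from $\omega(E_t)\ge e^{-\alpha\bar g}$. Otherwise we use a doubling argument, as in \cite{PQS}. Start at time $t$. Whenever there is a nonnegative time within distance $2\ell$ at which $H$ is more than twice as large, move to it. Since $H\le C$, this stops after at most $C\alpha$ moves, and $C\alpha\ell\ll L$. We reach a time $s$ such that
\[
J_s\subset[(t-L)_+,t+L],\qquad H_s\ge H_t,\qquad H_\tau\le2H_s\quad\text{for $\tau\in J_s$}.
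\]
On $J_s$ we have $|z_\tau-E_\tau|\ge2r$. Thus \eqref{eq:split} and \eqref{eq:bw} give
\[
2r\,\theta_\tau Z_\tau\le Z_\tau\big(|b_\tau|+C\alpha v_\tau\big)+2\alpha^\kappa e^{-\alpha\gamma}H_s.
\]
Let $V=\max_{J_s}\sqrt{v_\tau}$, so that $V\le\min\{\alpha^{-k},CH_s^{1/\kappa}\}$. By \eqref{eq:length}, the integral of $|b_\tau|+C\alpha v_\tau$ over $J_s$ is at most $C\ell V$. Integrate the last display and use Lemma~\ref{lem:weight}, \eqref{eq:frozen} and \eqref{eq:Z}. This gives
\[
H_s\le C\alpha^{2d+3}\Big[\big(\omega(E_t)+\alpha^\kappa H_s\big)V+\alpha^\kappa e^{-\alpha\gamma}H_s\Big].
\]
Since $\alpha^{2d+3+\kappa}V\le1/\alpha$, both multiples of $H_s$ on the right can be absorbed. We are left with $H_s\le C\alpha^{2d+3}\omega(E_t)H_s^{1/\kappa}$, and $H_t\le H_s$ completes the proof.
\end{proof}

A slow swarm may still travel far if it is given enough time. The next lemma shows that it can do so only in the direction of $x_*$.

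\begin{lemma}\label{lem:direction}
On every compact slow interval $J$ one can write
\[
b_t=\tilde\theta_t(z_t-E_t)+\tilde w_t,\qquad\text{with}\quad\tilde\theta_t\ge0,\quad\int_J\tilde\theta_t\,dt\le C,\quad\int_J|\tilde w_t|\,dt\le\frac C\alpha.
\]
The constants do not depend on the length of $J$.
\end{lemma}

\begin{proof}
Let $J=[s,s']$. Let $\tau$ be the first time in $J$ at which $H_\tau\le e^{-N\alpha}$, with $\tau=s'$ if there is none. If there is such a time, then $\sqrt{v_\tau}\le Ce^{-\alpha(\bar g+1)}$. Theorem~\ref{thm:small} with $p=2$ then applies from time $\tau$ and gives $\lambda\int_\tau^\infty|b_t|\,dt\le1/\alpha$.

Put $J'=[s+2L,\tau-2L]$. On $J\setminus J'$ we take $\tilde\theta=0$ and $\tilde w=b$. By \eqref{eq:frozen} and the preceding bound, this part contributes at most $C/\alpha$. If $J'$ is empty, the proof is complete. Otherwise we take $\tilde\theta=\theta$ and $\tilde w=w$ on $J'$.

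Let $P_t=H_t/\omega(E_t)$. On $[s+L,\tau-L]$, Lemma~\ref{lem:critical} and $\omega(E_t)\le e^{-\alpha\gamma}$ give $H_t\le e^{-c\alpha}$ and $P_t\le C\alpha^{2d+3}H_t^{1/\kappa}\le e^{-c\alpha}$. By \eqref{eq:H}, \eqref{eq:Z} and \eqref{eq:bw}, on the same interval
\[
Z_t\le C\omega(E_t),\qquad v_t+|b_t|\le e^{-c\alpha}.
\]
For $t\in J'$, Lemma~\ref{lem:weight} and \eqref{eq:frozen} therefore give $P_t\le C\alpha^{2d}\int_{J_t}\theta$. Integrating this, and integrating the variance identity in \eqref{eq:moments}, we find
\[
\int_{J'}P\le C\alpha^{2d}\ell\Big(4\ell+\int_{J'}\theta\Big),\qquad\int_{J'}v\le e^{-c\alpha}\Big(1+\int_{J'}|b|\Big).
\]
Now $|w|\le C\alpha v+C\alpha^\kappa e^{-\alpha\gamma}P$ and $|b|\le C\theta+|w|$. Hence
\begin{equation}\label{eq:w}
\int_{J'}|w|\le e^{-c\alpha}\Big(1+\int_{J'}\theta+\int_{J'}|w|\Big).
\end{equation}
On the other hand, \eqref{eq:split} implies $\frac{d}{dt}|E_t-x_*|\le-2\lambda r\theta_t+\lambda|w_t|$, so $\int_{J'}\theta\le C(1+\int_{J'}|w|)$. Together with \eqref{eq:w}, this yields $\int_{J'}|w|\le e^{-c\alpha}$ and $\int_{J'}\theta\le C$.
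\end{proof}

\subsection{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:segment}]
Take $r\le\delta/4$.

\step{1} We claim that
\begin{equation}\label{eq:segment}
\dist\big(E_t,[E_s,x_*]\big)\le4r\qquad\text{for $s\le t\le T_*$}.
\end{equation}
This is clear if $E_t\in B_{3r}(x_*)$. Otherwise let $s_1$ be the last time in $[s,t]$ at which the mean lies in $B_{3r}(x_*)$, with $s_1=s$ if there is none. Let $\mathcal C$ be the convex hull of $\{E_s\}\cup B_{3r}(x_*)$. Then $E_{s_1}\in\mathcal C$, and $|E-x_*|\ge3r$ on $[s_1,t]$.

Let $s_2$ be the first time in $[s_1,t]$ at which $v\ge\alpha^{-2k}$, with $s_2=t$ if there is none. By Lemma~\ref{lem:wide}, $t<s_2+\sqrt\alpha$. We divide $[s_1,t]$ into three pieces, some of which may be trivial. On $[s_1,s_2]$, Lemma~\ref{lem:direction} applies. Between $s_2$ and $(s_2+t_0)\wedge t$, the integral of $\lambda|b|$ is at most $r/2$ by \eqref{eq:t0}. After $s_2+t_0$, Lemma~\ref{lem:wide} gives $m\in B_{2r}(x_*)$.

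Thus on $[s_1,t]$ the velocity of the mean is the sum of two terms. One is a nonnegative multiple of a vector pointing from the mean to a point of $\mathcal C$. The other has $L^1$ norm at most $r/2+C/\alpha\le r$. The function $\dist(\cdot,\mathcal C)$ is convex and $1$-Lipschitz, and its derivative in the direction of the first term is nonpositive. Hence $\dist(E_t,\mathcal C)\le r$, which implies \eqref{eq:segment}.

\step{2} We show that $T_*=\infty$. Suppose not. By \eqref{eq:segment}, $|E_{T_*}|\le K+4r<K+1$. If $v_{T_*}\le K^2+1$, then $|m_{T_*}|\le R-1$ by \eqref{eq:mbound}. Otherwise \eqref{eq:t0} and $v_0\le K^2$ give $T_*>t_0$ and $v_{T_*-t_0}\ge1$. Lemma~\ref{lem:wide} then shows $|m_{T_*}|\le|x_*|+2r\le R-1$. In both cases continuity contradicts the definition of $T_*$.

\step{3} Suppose that $|E_t-x_*|\ge\delta$ for all $t$. By Lemma~\ref{lem:wide}, the interval $[0,\infty)$ is slow. Lemma~\ref{lem:direction} gives $\int_0^\infty|b_t|\,dt<\infty$, so $E_t$ converges. Since $b$ is bounded, it is also square integrable, and \eqref{eq:moments} gives $v_t\to0$.
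\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For (1), take $p=\kappa-1/\alpha\ge2$. Then
\[
\frac{\alpha g(E_0)}{p-1}\le\frac{\alpha g(E_0)}{\kappa-1}+\bar g,\qquad S_p(\rho_0)\le S_\kappa(\rho_0)\le\alpha^{-2-2/(\kappa-1)}\exp\Big(-\frac{\alpha g(E_0)}{\kappa-1}\Big).
\]
Hence \eqref{eq:small} holds for large $\alpha$, and Theorem~\ref{thm:small} gives the claim.

For (2), suppose that $|E_t-x_*|\ge3r$ on $[0,2L]$. By Lemma~\ref{lem:wide}, the interval $[0,L]$ is then slow. Lemma~\ref{lem:critical} at $t=0$ and \eqref{eq:H} give
\[
S_\kappa(\rho_0)^{\kappa-1}\le CH_0^{(\kappa-1)/\kappa}\le C\alpha^{2d+3}e^{-\alpha g(E_0)},
\]
which contradicts $\Theta\ge\alpha^{2d+4}$. The mean therefore enters $B_{3r}(x_*)$ by time $2L$. By \eqref{eq:segment}, $|E_t-x_*|\le7r$ for all $t\ge2L$.

It remains to bound the variance. Let $C_1=2+162d\sigma^2/\mu$, which does not depend on $r$. If $t\ge2L$ and $v_t\ge C_1r^2$, then $v_{t-t_0}\ge r^2$ by \eqref{eq:t0}. Lemma~\ref{lem:wide} gives $|b_t|\le9r$, and \eqref{eq:moments} gives $\frac{d}{dt}v_t\le-\frac\mu2v_t$. Since $v_{2L}\le C$, we conclude that $v_t\le C_1r^2$ for $t\ge3L$. For such $t$,
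\[
W_2(\rho_t,\delta_{x_*})^2=v_t+|E_t-x_*|^2\le(C_1+49)r^2,
\]
and it suffices to choose $r$ small.
\end{proof}

\section{The Critical Weight and Consensus at a Prescribed Point}\label{sec:example}

We now specialize to swarms of a fixed shape. Let $x_0\ne x_*$, and let $\xi$ be a centered random vector with $0<\E|\xi|^{\kappa+1}<\infty$, normalized by $\E|\xi|^\kappa=1$. Set
\begin{equation}\label{eq:family}
\rho_0^\ve=\law(x_0+\ve\xi),\qquad0\le\ve\le1.
\end{equation}
All these measures belong to one class $\M_K$, and $\Theta=\ve^{\kappa-1}e^{\alpha g(x_0)}$.

\subsection{The critical value of the weight parameter}

\begin{corollary}\label{cor:alpha}
Let Assumption~\ref{ass} hold, let $\delta>0$, and define
\[
\alpha_c(\ve)=\Big(\frac{2\lambda}{\sigma^2}-d+1\Big)\frac{\log(1/\ve)}{f(x_0)-f_*}.
\]
There is a constant $C$ such that, for all sufficiently small $\ve>0$, the solution with initial datum \eqref{eq:family} satisfies the following.
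\begin{enumerate}
\item If $1\le\alpha\le\alpha_c-C\log\alpha_c$, then consensus forms at a point of $B_{\ve/3}(x_0)$.
\item If $\alpha\ge\alpha_c+C\log\alpha_c$, then $W_2(\rho_t,\delta_{x_*})\le\delta$ for all $t\ge3\alpha^5$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\log\Theta=g(x_0)(\alpha-\alpha_c)$. Take $C=(2\kappa+2d+5)/g(x_0)$. In case (1), $\Theta\le\alpha_c^{-2\kappa}\le\alpha^{-2\kappa}$, so Theorem~\ref{thm:threshold}(1) applies if $\alpha\ge\alpha_0$. The range $1\le\alpha\le\alpha_0$ is covered, for small $\ve$, by Theorem~\ref{thm:small} with $p=2$. In case (2), for small $\ve$ the function $\log\Theta-(2d+4)\log\alpha$ is increasing in $\alpha\ge\alpha_c$ and positive at $\alpha_c+C\log\alpha_c$. Hence Theorem~\ref{thm:threshold}(2) applies.
\end{proof}

\subsection{Consensus inside the critical window}

\begin{theorem}\label{thm:anywhere}
Let Assumption~\ref{ass} hold, let $y$ be any point of the segment $[x_0,x_*]$, and let $\delta>0$. For every sufficiently large $\alpha$ there is $\ve\in(0,1)$ with
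\begin{equation}\label{eq:window}
\alpha^{-2\kappa}\le\ve^{\kappa-1}e^{\alpha(f(x_0)-f_*)}\le\alpha^{2d+4}
\end{equation}
such that the solution with initial datum \eqref{eq:family} forms consensus at a point of $B_\delta(y)$.
\end{theorem}

\begin{proof}
After moving $y$ slightly and decreasing $\delta$, we may assume that $D:=|y-x_*|$ lies in $(0,|x_0-x_*|)$. We use the results and constants of Section~\ref{sec:large} with accuracy $\delta'=\min\{\delta/4,D/2\}$, and we fix a large $\alpha$. A superscript $\ve$ indicates the initial datum.

\step{1} The pair $(E^\ve_t,v^\ve_t)$ depends continuously on $\ve$, uniformly on bounded time intervals. Indeed, $\omega$ and $x\omega$ are bounded and globally Lipschitz. The second moments are uniformly bounded by \eqref{eq:apriori}, so $Z^\ve_t\ge\exp(-\alpha\int g\,d\rho^\ve_t)$ is bounded away from zero. Construct all solutions from the same $\xi$ and $W$. Then
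\[
|m_t^\ve-m_t^{\ve'}|^2\le C_\alpha\,\E|X_t^\ve-X_t^{\ve'}|^2.
\]
As in the uniqueness proof of \cite[Theorem 3.1]{CCTT}, the It\^o isometry and the Gronwall inequality give $\sup_{t\le T}\E|X_t^\ve-X_t^{\ve'}|^2\le C_{\alpha,T}|\ve-\ve'|^2$.

\step{2} Consider the set
\[
U=\{\ve\in[0,1]:\ |E_t^\ve-x_*|<D\text{ for some }t\ge0\}.
\]
By Step 1, it is relatively open. By Theorem~\ref{thm:threshold}(2), it contains every $\ve$ with $\Theta\ge\alpha^{2d+4}$, in particular $\ve=1$. By Theorem~\ref{thm:threshold}(1), it contains no $\ve$ with $\Theta\le\alpha^{-2\kappa}$, because the mean then moves by at most $\alpha^{-2}$. Hence $\ve_*=\inf U$ satisfies \eqref{eq:window} and does not belong to $U$. By Theorem~\ref{thm:segment}, the corresponding solution forms consensus at some point $\tilde x$, and $|\tilde x-x_*|\ge D$.

\step{3} We claim that $D':=\inf_t|E_t^{\ve_*}-x_*|$ equals $D$. Suppose that $D'>D$. Let $c_0$ be the constant of Theorem~\ref{thm:small} for $R_0=K+1$. Since consensus forms, there is $T$ with
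\[
\sqrt{v_T^{\ve_*}}<\min\big\{D'-D,\ c_0(\kappa-2)\alpha^{-1}e^{-\alpha\bar g}\big\}.
\]
For $\ve$ near $\ve_*$ the same inequality holds, and $|E^\ve_t-x_*|\ge(D+D')/2$ on $[0,T]$. By Theorem~\ref{thm:small} with $p=2$, the mean moves by at most $(D'-D)/3$ after time $T$. Thus a neighborhood of $\ve_*$ is disjoint from $U$, which contradicts $\ve_*=\inf U$.

\step{4} Choose $s$ with $|E_s^{\ve_*}-x_*|\le D+\delta'$. Theorem~\ref{thm:segment}, applied from time $s$, gives $D\le|\tilde x-x_*|\le D+2\delta'$. Applied from time $0$, it gives a point $y'\in[x_0,x_*]$ with $|\tilde x-y'|\le\delta'$. Then $|y'-y|=\big||y'-x_*|-D\big|\le3\delta'$, and so $|\tilde x-y|\le4\delta'\le\delta$.
\end{proof}

We finish with the example announced in the introduction. The Rastrigin function
\[
f(x)=1+\sum_{i=1}^d\big(x_i^2+10(1-\cos2\pi x_i)\big)
\]
satisfies Assumption~\ref{ass}(2) with $x_*=0$. It is smooth and positive and has a bounded Hessian, so it also meets the assumptions on the cost function in \cite[Section 4]{CCTT}.

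\begin{corollary}\label{cor:rastrigin}
Let $d\ge2$ and $2\lambda>d\sigma^2>0$, let $f$ be the Rastrigin function, and let $x_0=(1,\dots,1)$. For every sufficiently large $\alpha$ there is a nondegenerate isotropic Gaussian $\rho_0$ with mean $x_0$ such that consensus forms at a point $\tilde x$ and
\[
-\frac1\alpha\log\int e^{-\alpha f}d\rho_0\le\int f\,d\rho_0\le2+d,\qquad\text{whereas}\qquad f(\tilde x)\ge1+20d.
\]
\end{corollary}

\begin{proof}
We have $f(x_0)=1+d$ and $f(x_0/2)=1+81d/4$. Apply Theorem~\ref{thm:anywhere} with Gaussian $\xi$, $y=x_0/2$ and $\delta$ small. By \eqref{eq:window}, $\ve\to0$ as $\alpha\to\infty$, so $\int f\,d\rho_0\to1+d$. The first inequality is the Jensen inequality.
\end{proof}

\begin{remark}
The data in Corollary~\ref{cor:rastrigin} depend on $\alpha$. They have full support and exponentially small variance, and they violate the condition $d\sigma^2\le\lambda Z_0$ implied by the hypotheses of \cite[Theorem 4.1]{CCTT}. The example shows that those hypotheses cannot be replaced by $2\lambda>d\sigma^2$ in \eqref{eq:laplace}, even for solutions that are known to form consensus. If $\xi$ is instead uniform on a ball, the same construction gives a consensus point whose cost exceeds that of every point in the support of $\rho_0$.
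\end{remark}

\begin{thebibliography}{99}

\bibitem{BDP}
P.~Bianchi, R.-A.~Dragomir, and V.~Priser.
\newblock Consensus-based optimization beyond finite-time analysis.
\newblock arXiv:2509.12907, 2025.

\bibitem{CCTT}
J.~A.~Carrillo, Y.-P.~Choi, C.~Totzeck, and O.~Tse.
\newblock An analytical framework for a consensus-based global optimization method.
\newblock arXiv:1602.00220; {\em Math. Models Methods Appl. Sci.}, 28(6):1037--1066, 2018.

\bibitem{FHKM}
M.~Fornasier, H.~Huang, J.~Klemenc, and G.~Malaspina.
\newblock From consensus-based optimization to evolution strategies: proof of global convergence.
\newblock arXiv:2602.11677, 2026.

\bibitem{FKR}
M.~Fornasier, T.~Klock, and K.~Riedl.
\newblock Consensus-based optimization methods converge globally.
\newblock {\em SIAM J. Optim.}, 34(3):2973--3004, 2024.

\bibitem{FRRS}
M.~Fornasier, P.~Richt\'arik, K.~Riedl, and L.~Sun.
\newblock Consensus-based optimisation with truncated noise.
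\newblock {\em European J. Appl. Math.}, 36, 2025.

\bibitem{FS}
M.~Fornasier and L.~Sun.
\newblock Regularity and positivity of solutions of the consensus-based optimization equation: unconditional global convergence.
\newblock arXiv:2502.01434, 2025.

\bibitem{GHKV}
N.~Gerber, F.~Hoffmann, D.~Kim, and U.~Vaes.
\newblock Uniform-in-time propagation of chaos for consensus-based optimization.
\newblock arXiv:2505.08669, 2025.

\bibitem{GHV}
N.~J.~Gerber, F.~Hoffmann, and U.~Vaes.
\newblock Mean-field limits for consensus-based optimization and sampling.
\newblock arXiv:2312.07373, version of April 2025.

\bibitem{Goldie}
C.~M.~Goldie.
\newblock Implicit renewal theory and tails of solutions of random equations.
\newblock {\em Ann. Appl. Probab.}, 1(1):126--166, 1991.

\bibitem{Hajek}
B.~Hajek.
\newblock Cooling schedules for optimal annealing.
\newblock {\em Math. Oper. Res.}, 13(2):311--329, 1988.

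\bibitem{HKS}
R.~A.~Holley, S.~Kusuoka, and D.~W.~Stroock.
\newblock Asymptotics of the spectral gap with applications to the theory of simulated annealing.
\newblock {\em J. Funct. Anal.}, 83(2):333--347, 1989.
\newblock For CBO with nonvanishing noise, see instead H.~Huang, H.~Kouhkouh, and L.~Sun, Faithful global convergence for the rescaled consensus-based optimization, arXiv:2503.08578, 2025.

\bibitem{PTTM}
R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin.
\newblock A consensus-based model for global optimization and its mean-field limit.
\newblock {\em Math. Models Methods Appl. Sci.}, 27(1):183--204, 2017.

\bibitem{PQS}
P.~Pol\'a\v{c}ik, P.~Quittner, and P.~Souplet.
\newblock Singularity and decay estimates in superlinear problems via Liouville-type theorems, I.
\newblock {\em Duke Math. J.}, 139(3):555--579, 2007.

\bibitem{RY}
D.~Revuz and M.~Yor.
\newblock {\em Continuous Martingales and Brownian Motion}.
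\newblock Springer, third edition, 1999.

\bibitem{Sun}
L.~Sun.
\newblock Regularization and full support for the CBO equation with measure initial data.
\newblock arXiv:2610.35266, 2026.

\end{thebibliography}

\end{document}
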